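# Pure Differential Privacy via Deterministic Symmetric Intermediaries: a Zero–One Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wei et al. observed that an aggregator can amplify pure differential privacy, although a single-message shuffler cannot. We determine which intermediaries have this ability, and how far it goes. An intermediary here is any deterministic symmetric function of the users' messages. Protocols have one round, all users run the same randomizer, and the intermediary may be called any number of times in parallel. There are exactly two cases. If the output identifies every input on which all users send the same message, then every $\varepsilon$-private protocol is already locally $\varepsilon$-private. Otherwise the intermediary can simulate every symmetric $\varepsilon$-private central mechanism with finite domain and range, with the same $\varepsilon$, with $\delta=0$, and with arbitrarily small error. The two-message shuffler, the sum over $\{0,1,2\}$, OR and majority all fall in the second case. The general simulation assumes no collusion and is not efficient. For these four intermediaries, counting with central-model accuracy takes polynomially many calls. For sums over a restricted alphabet, we also find the exact number of honest users needed for amplification.

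**Index Terms**—Pure differential privacy, shuffle model, aggregation model, privacy amplification

## I. INTRODUCTION

Differential privacy (DP) [1] is most accurate when a trusted curator holds the raw data. Local DP [2] needs no such trust, but its error is much larger. A popular compromise places a simple intermediary between the users and the analyzer. The two standard choices are a shuffler [3]–[5] and an aggregator.

Wei et al. [6] compared these choices. The separation they proved concerns pure DP, where $\delta=0$. Summing messages from $\{-2,-1,1,2\}$ can improve the privacy parameter of a local randomizer, whereas shuffling one message per user never does [7]. They also showed that aggregation supports all statistical query algorithms, and asked whether shuffling can outperform aggregation.

This leaves two questions. Which property of an intermediary is responsible for pure amplification? And what can be computed with an intermediary that has it? Simulations with small statistical error do not answer them, because pure DP constrains every outcome, however unlikely. For example, parallel single-message shufflers simulate an aggregator with negligible statistical error [8], [9], yet we will see that they give no pure amplification.

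**Contributions.** We answer both questions for all deterministic symmetric intermediaries, in one-round protocols with a common randomizer and parallel calls. An intermediary *reveals unanimity* if no input of the form $(a,\dots,a)$ shares its output with another input. Messages that it never tells apart are identified beforehand.

- If the intermediary reveals unanimity, it gives no pure amplification. Otherwise a single call already gives some (Section IV).

- Any amplification can be raised to the full power of the central model. An intermediary that does not reveal unanimity simulates every finite symmetric $\varepsilon$-DP mechanism with the same $\varepsilon$, against an analyzer that does not collude with users (Section V). This is the main result. The number of calls is finite but in general enormous.

- For sums over a restricted alphabet, we give the exact number of honest users at which amplification begins. From that number on, every collusion-resistant protocol for modular aggregation can be simulated, with an arbitrarily small loss in $\varepsilon$ (Section VI).

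The dividing line therefore does not run between shuffling and aggregation. An aggregator of bits gives no pure amplification, while a shuffler that takes two bits from each user is as strong as a curator. If communication is free and no users collude, no intermediary in our class outperforms the sum over $\{0,1,2\}$.

## II. PRELIMINARIES

All sets are countable and all distributions are discrete. There are $n\ge2$ users. Inequalities between measures are pointwise. We write $e_j$ for the $j$-th elementary symmetric polynomial, with $e_0=1$ and $e_{-1}=0$.

**Definition 1 (Differential privacy [1], [2]).** A mechanism $M:\mathcal X^n\to\mathcal O$ is $\varepsilon$-DP if
$$\mathbb P[M(x)=o]\le e^{\varepsilon}\,\mathbb P[M(x')=o]$$
for all $o$ and all $x,x'$ that differ in one entry. A randomizer is $\varepsilon$-LDP if it satisfies this condition as a mechanism on one record.

A function or mechanism is *symmetric* if permuting its inputs does not change its output distribution. Permuting the inputs at random makes any mechanism symmetric. This preserves its privacy and its behavior on i.i.d. data.

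## III. INTERMEDIARY MODEL

### A. Model

**Definition 2 (Intermediary).** An intermediary is a symmetric function $W:\mathcal Y^n\to\mathcal Z$. It is *reduced* if for all distinct letters $y,y'\in\mathcal Y$ there is a $c\in\mathcal Y^{n-1}$ with $W(y,c)\ne W(y',c)$.

Merging letters that no $c$ distinguishes changes no output. We therefore assume throughout that $W$ is reduced. A shuffler is represented by the histogram of its messages, which carries the same information as a random ordering.

**Definition 3 (Protocol).** A $W$-protocol with $\ell$ calls has the following parts.

- A randomizer $R:\mathcal X\to\mathcal Y^\ell$, which every user applies independently to obtain a word of $\ell$ letters.
- The intermediary, which applies $W$ to the users' $k$-th letters for each $k\le\ell$. The list of the $\ell$ results is the *view*. Its law on dataset $x$ is $P_x$.
- An analyzer, which computes an output from the view.

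The protocol is $\varepsilon$-DP if its view is $\varepsilon$-DP.

### B. Concrete Intermediaries

**Definition 4 (Unanimity).** $W$ *hides unanimity* if there are letters with
$$W(a,\dots,a)=W(b_1,\dots,b_n),\qquad b_1\ne a. \tag{1}$$
Otherwise $W$ *reveals unanimity*.

TABLE I: Examples.

| Reveals unanimity | Hides unanimity |
|---|---|
| Shuffler, one message per user | Shuffler, two bits per user |
| Sum of bits | Sum over $\{0,1,2\}$ |
| Sum of Euclidean unit vectors | Sum over $\{-2,-1,1,2\}$, $n\ge3$ |
| The pair $(\sum y_i,\sum y_i^2)$ over the integers | Sum in $\mathbb Z_q$, $q\ge2$ |
| The pair (minimum, maximum) | OR; majority for odd $n\ge3$ |

The main theorem says that this property alone decides the power of $W$.

**Theorem 1 (Zero–one law).** Let $W$ be a reduced intermediary for $n\ge2$ users.

(a) If $W$ reveals unanimity, the randomizer of every $\varepsilon$-DP $W$-protocol is $\varepsilon$-LDP.

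(b) Suppose $W$ hides unanimity. Let $\mathcal X,\mathcal O$ be finite, $\varepsilon>0$ and $\xi\in(0,1)$. For every symmetric $\varepsilon$-DP mechanism $M:\mathcal X^n\to\mathcal O$, there is an $\varepsilon$-DP $W$-protocol whose output is within total variation distance $\xi$ of $M(x)$ for every $x$.

### C. Encodings

To preserve pure DP, we measure security multiplicatively.

**Definition 5 (Encoding).** An $(\eta,\xi)$-encoding of a symmetric function $f$ is a protocol with two properties. Its analyzer outputs $f(x)$ with probability at least $1-\xi$. Also, $P_x\le e^\eta P_{x'}$ whenever $f(x)=f(x')$.

Independent encodings of several functions, run in parallel, form an encoding of their tuple, and the parameters add. Encodings also compose with local randomization.

**Lemma 1.** Let each user apply a randomizer $\rho$ and feed the result to an $(\eta,\xi)$-encoding of $f$. Put $M(x)=f(\rho(x_1),\dots,\rho(x_n))$. The output equals $M(x)$ except with probability $\xi$. If the law of $M(x)$ is at most $e^\varepsilon$ times the law of $M(x')$, then $P_x\le e^{\varepsilon+\eta}P_{x'}$.

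*Proof.* The first claim is immediate. Conditioned on $M=o$, the law of the view is a mixture of the encoding's view laws on inputs in $f^{-1}(o)$. Any two such mixtures are within a factor $e^\eta$. Multiply by the probability of $o$ and sum over $o$. ∎

## IV. PRIVACY AMPLIFICATION

The negative half is the argument of Balcer and Cheu [7], applied to whole words.

*Proof of Theorem 1(a).* Fix $x,x'\in\mathcal X$ and a word $w$. Put $r=\mathbb P[R(x)=w]$ and $r'=\mathbb P[R(x')=w]$, and suppose $r>0$. Consider the view obtained when all users send $w$. Every call is unanimous, so no other tuple of words gives this view. Its probability is $r^n$ on $(x,\dots,x)$ and $r'r^{n-1}$ on $(x',x,\dots,x)$. Hence $r\le e^\varepsilon r'$. ∎

Conversely, the effect found in [6] occurs for every intermediary that hides unanimity.

**Theorem 2.** If $W$ hides unanimity, there are an $\varepsilon$ and a one-call $\varepsilon$-DP $W$-protocol whose randomizer is not $\varepsilon$-LDP.

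*Proof.* Take $S=\{a,b_1,\dots,b_n\}$ from (1). Let $R(0)$ and $R(1)$ output $a$ with probability $2/5$ and $1/5$ respectively, and otherwise a uniform letter of $S\setminus\{a\}$. The local privacy parameter is $\ln2$.

Changing the first user's record from $1$ to $0$ multiplies the probability of a tuple in $S^n$ by $2$ if its first letter is $a$, and by $3/4$ otherwise. By symmetry and (1), every possible output is produced by some tuple in $S^n$ whose first letter is not $a$. So the probability of each output is multiplied by a number in $[3/4,2)$. There are finitely many datasets and outputs, so the protocol is $\varepsilon$-DP for some $\varepsilon<\ln 2$. ∎

## V. FUNCTIONALITY

We prove Theorem 1(b) in three steps. First, we turn (1) into a *switch*, with which a user can send an anonymous signal. Second, we use many switches to compute a modular sum. Third, we use modular sums to compute any symmetric function.

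### A. Constructing a Switch

**Definition 6 (Switch).** Let $\alpha$ ("on") and $\beta$ ("off") be finitely supported distributions on words of a common length. Let $L_j$ be the law of the view when $j$ users sample from $\alpha$ and $n-j$ sample from $\beta$. For $\kappa\ge0$ and $C\ge1$, the pair is a $(\kappa,C)$-*switch* if the following hold.

- *Detection.* There is a set $E$ of views with $L_0(E)=0$ and $L_1(E)\ge1-\kappa$.
- *Cover.* $L_n\le C\sum_{j<n}L_j$.

Thus a single user who is on is noticed, there are no false alarms, and no view proves that all users are on.

**Lemma 2.** If $W$ hides unanimity, then for every $\kappa>0$ it has a $(\kappa,C)$-switch for some finite $C$.

*Proof.* Take (1) and put $B=\{b_1,\dots,b_n\}\setminus\{a\}$. For each $b\in B$, choose $c^b=(c^b_2,\dots,c^b_n)$ with $W(a,c^b)\ne W(b,c^b)$.

We define words that have *roles* in $[n]$. Role $1$ has a word $w_y$ for each $y\in B\cup\{a\}$. Each role $k\ge2$ has one word $u_k$. The calls are of two kinds.

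- For each $b\in B$ there is a *test call*. In it, $w_y$ has the letter $y$ and $u_k$ has the letter $c^b_k$.
- For each role $k\in[n]$ there are two *tag calls*. Take the tuples $(a,c^{b_1})$ and $(b_1,c^{b_1})$, and exchange entries $1$ and $k$ in both. In these two calls, every word of role $i$ has the $i$-th entries of the two resulting tuples.

Only words of role $k$ have different letters in the two tag calls of $k$. Put
$$\Omega_0=\{w_b:b\in B\}\cup\{u_2,\dots,u_n\},\qquad \Omega_1=\Omega_0\cup\{w_a\},$$
and let $z^*$ be the view on $(w_a,u_2,\dots,u_n)$.

*No tuple from $\Omega_0$ produces $z^*$.* In $z^*$, the two tag calls of each role have different outputs. If a role were absent, its two tag calls would have equal inputs. So a tuple producing $z^*$ contains all $n$ roles, each exactly once. Up to order it is $(w_b,u_2,\dots,u_n)$ for some $b\in B$. This tuple disagrees with $z^*$ in the test call of $b$.

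*Every view produced by a tuple from $\Omega_1$ is also produced by one whose last word is in $\Omega_0$.* By symmetry, only $(w_a,\dots,w_a)$ needs checking. It has the same view as $(w_{b_1},\dots,w_{b_n})$: the tag calls have the same inputs, and (1) applies to the test calls.

Let $\beta$ concatenate $r$ independent uniform words of $\Omega_0$, and let $\alpha$ do the same with $\Omega_1$. Let $E$ be the event that one of the $r$ segments of the view equals $z^*$. Then $L_0(E)=0$ and $L_1(E)\ge1-(1-|\Omega_1|^{-n})^r$, which is at least $1-\kappa$ for large $r$. The segments are independent, so the support of $L_n$ lies in that of $L_{n-1}$. Both supports are finite, which gives $C$. ∎

### B. From a Switch to Modular Aggregation

**Theorem 3.** For all $n,q\ge2$ and $\eta,\xi\in(0,1)$ there is a $\kappa>0$ with the following property. Every $(\kappa,C)$-switch gives an $(\eta,\xi)$-encoding of the sum in $\mathbb Z_q$. The number of copies of the switch is polynomial in $n,q,C,1/\xi$ and $\log(1/\eta)$.

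It matters that $\kappa$ does not depend on $C$, since in Lemma 2 the constant $C$ may grow as $\kappa$ falls. Set
$$\theta=\frac1{4n^2q^2},\quad \gamma=\frac{\xi}{6n},\quad \Delta=\frac{\eta}{4n},\quad \lambda=\frac8\theta\ln\frac{(q/\gamma)^n}{\Delta},\quad \kappa=\frac{\xi}{6nq\lambda}.$$
Let $N$ be the least positive integer for which $s=\lambda/N$ satisfies
$$s\le\frac1{8nC},\qquad s\le\frac{\xi}{6n^2q^2\lambda}. \tag{2}$$
For a pattern $t\in\{0,1\}^N$ with $|t|$ ones, let $\mu_\sigma(t)=\sigma^{|t|}/(1+\sigma)^N$. This is the law of independent bits with odds $\sigma$. The protocol is shown in Fig. 1.

> **Randomizer**, on input $x\in\mathbb Z_q$:
> 1. With probability $1-2\gamma$, draw $t$ from $\mu_s$ conditioned on $|t|\equiv x \pmod q$. With probability $\gamma$, draw $t$ from $\mu_s$. With probability $\gamma$, draw $t$ from $\mu_{s/2}$.
> 2. In each slot $k\le N$, send a fresh sample of $\alpha$ if $t_k=1$ and of $\beta$ otherwise.
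>
> **Analyzer:** return the number of slots whose view lies in $E$, modulo $q$.

Fig. 1: Modular aggregation from a switch.

The two modes that ignore $x$ serve to cover unlikely views. A view with many signals leaves open who sent each of them, and this hides the individual counts modulo $q$. A view with few signals is far more likely to come from users who all chose $\mu_{s/2}$. The next lemma combines the two effects in one inequality.

For $\sigma\in\{s/2,s\}^n$ and a vector $\zeta$ of $q$-th roots of unity, define
$$T_{\sigma,\zeta}(z)=\frac{\sum_{j=0}^nL_j(z)\,e_j(\sigma_1\zeta_1,\dots,\sigma_n\zeta_n)}{\prod_i(1+\sigma_i)}.$$
Write $T_\sigma$ when all $\zeta_i=1$. This is the law of one slot when user $i$ is on with odds $\sigma_i$. Write $T_{\rm low}$ when, in addition, all $\sigma_i=s/2$.

**Lemma 3.** Suppose the $\zeta_i$ are not all equal and some $\sigma_i$ equals $s$. Then for every $z$,
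$$|T_{\sigma,\zeta}(z)|\le e^{-\theta s/8}\;T_\sigma(z)^{1-\theta}\;T_{\rm low}(z)^{\theta}.$$

*Proof.* We first show that
$$|e_j(\sigma\zeta)|\le(1-2n\theta)\,e_j(\sigma)\qquad\text{for }0<j<n. \tag{3}$$
We may assume $\zeta_1\ne\zeta_2$. Then $|\zeta_1-\zeta_2|\ge4/q$. Also $\sigma_1\sigma_2\ge\frac29(\sigma_1+\sigma_2)^2$. The identity
$$|\sigma_1\zeta_1+\sigma_2\zeta_2|^2=(\sigma_1+\sigma_2)^2-\sigma_1\sigma_2|\zeta_1-\zeta_2|^2$$
therefore gives $|\sigma_1\zeta_1+\sigma_2\zeta_2|\le(1-q^{-2})(\sigma_1+\sigma_2)$.

Put $e'_k=e_k(\sigma_3,\dots,\sigma_n)$. Then $e_j(\sigma)=V_0+V_1+V_2$, where
$$V_0=e'_j,\qquad V_1=(\sigma_1+\sigma_2)e'_{j-1},\qquad V_2=\sigma_1\sigma_2e'_{j-2}.$$
Counting the ways to add one variable to a monomial gives $je'_j\le(n-2)s\,e'_{j-1}$. Since $j<n$, it also gives $(j-1)e'_{j-1}\ge(s/2)e'_{j-2}$. Now $\sigma_1+\sigma_2\ge s$ and $\sigma_1\sigma_2\le(\sigma_1+\sigma_2)s/2$, so both $V_0$ and $V_2$ are at most $(n-2)V_1$. Hence $V_1\ge e_j(\sigma)/(2n)$. Inserting the phases shrinks the modulus of the $V_1$ term by a factor of at least $1-q^{-2}$, and does not enlarge the other two. Since $2n\theta=1/(2nq^2)$, this proves (3).

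Fix $z$, and let $F_\zeta,F,F_{\rm low}$ be the numerators of $T_{\sigma,\zeta}(z),T_\sigma(z),T_{\rm low}(z)$. If $F=0$, all three vanish. Otherwise define the probability vector $\pi_j=L_j(z)e_j(\sigma)/F$, and let $\pi=\sum_{0<j<n}\pi_j$. By (3),
$$|F_\zeta|\le Fe^{-2n\theta\pi}. \tag{4}$$
We have $e_n(\sigma)\le s^{n-j}e_j(\sigma)$. The cover property, $n\ge2$ and $Cs\le1$ then give
$$\pi_n\le C\sum_{j<n}\pi_js^{n-j}\le\pi+Cs^2.$$
Since $e_j(s/2,\dots,s/2)\ge2^{-j}e_j(\sigma)$, Jensen's inequality yields
$$\frac{F_{\rm low}}F\ge\sum_j\pi_je^{-j}\ge e^{-n(\pi+\pi_n)}\ge e^{-2n\pi-nCs^2}. \tag{5}$$
Together, (4) and (5) give $|F_\zeta|\le F^{1-\theta}F_{\rm low}^\theta\,e^{\theta nCs^2}$.

It remains to compare denominators. Some $\sigma_i$ equals $s$, so
$$\frac{(1+s/2)^n}{\prod_i(1+\sigma_i)}\le\frac{1+s/2}{1+s}\le e^{-s/4}.$$
Thus $|T_{\sigma,\zeta}|\le T_\sigma^{1-\theta}T_{\rm low}^\theta\,e^{\theta(nCs^2-s/4)}$, and (2) finishes the proof. ∎

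*Proof of Theorem 3.* Put $\mu_{\sigma,\zeta}(t)=\zeta^{|t|}\mu_\sigma(t)$. Summing over the $q$-th roots of unity,
$$q\,\mathbf 1[|t|\equiv x]\,\mu_s(t)=\sum_\zeta\zeta^{-x}\mu_{s,\zeta}(t).$$
Let $Z_x$ be the total mass of this measure. For $\zeta\ne1$,
$$\frac{|1+s\zeta|^2}{(1+s)^2}=1-\frac{s|1-\zeta|^2}{(1+s)^2}\le e^{-4s/q^2}.$$
Hence $|Z_x-1|\le qe^{-2\lambda/q^2}\le\Delta\le1/8$. In particular, the conditioning in Fig. 1 is well defined.

*Security.* Replace the law of each user's pattern by the nonnegative measure
$$(1-2\gamma)\sum_\zeta\zeta^{-x}\mu_{s,\zeta}+\gamma\mu_{s,1}+\gamma\mu_{s/2,1}. \tag{6}$$
This multiplies the probability of each pattern by a factor in $[1-\Delta,1+\Delta]$. Let $\tilde P_x$ be the resulting measure on views $(z_1,\dots,z_N)$. Keeping only the modes that ignore the input shows that, for every dataset $x'$ and every $\sigma$,
$$\tilde P_{x'}(z_1,\dots,z_N)\ge\gamma^n\prod_kT_\sigma(z_k). \tag{7}$$

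Expand (6) for all users. This writes $\tilde P_x$ as a linear combination of products $\prod_kT_{\sigma,\zeta}(z_k)$. The absolute values of the coefficients sum to at most $q^n$.

If all $\zeta_i$ equal the same root $\zeta_0$, the coefficient depends on $x$ only through $\zeta_0^{-\sum x_i}$. In every other term some $\zeta_i\ne1$, and that user has $\sigma_i=s$. By Lemma 3 and (7), these other terms have total modulus at most
$$q^ne^{-\theta\lambda/8}\gamma^{-n}\tilde P_{x'}=\Delta\tilde P_{x'},$$
for any dataset $x'$. So if $x$ and $x'$ have the same sum, then $\tilde P_x\le(1+2\Delta)\tilde P_{x'}$. Therefore
$$P_x\le(1+2\Delta)\Big(\frac{1+\Delta}{1-\Delta}\Big)^nP_{x'}\le e^{(2+3n)\Delta}P_{x'}\le e^\eta P_{x'}.$$

*Correctness.* All users choose the first mode except with probability $2n\gamma=\xi/3$. Condition on this event. Each pattern has law at most $2q\mu_s$, so a given user is on in a given slot with probability at most $2qs$. Some slot has two users on with probability at most $\binom n2N(2qs)^2\le\xi/3$. Some slot with exactly one user on misses $E$ with probability at most $nN\cdot2qs\kappa=\xi/3$. A slot with no user on never lands in $E$. Outside these events the analyzer counts the ones in all patterns exactly, and so returns $\sum x_i$. ∎

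### C. From Modular Aggregation to Every Symmetric Function

Bitansky et al. [10] showed that a sum can encode every finite function with small statistical error. We need multiplicative security and a common randomizer, and we give a direct construction.

**Theorem 4.** Let $f:\mathcal X^n\to\mathcal O$ be symmetric, with $\mathcal X,\mathcal O$ finite, and let $\eta,\xi\in(0,1)$. For some prime $p$, the function $f$ has an $(\eta,\xi)$-encoding whose intermediary is the sum in $\mathbb Z_p$.

*Proof.* Encoding the output bits in parallel, we may assume that $f$ takes values $\pm1$. Let $J=\mathcal X^n$, and let $U$ be the set of all maps $\varphi:J\to[n]$. Let $p>\max(n,4)$ be prime. For $v\in\mathbb Z_p^U$ put $Q(v)=\sum_\varphi v_\varphi^2$, and for $\tau\in\mathbb Z_p$ put $\psi(\tau)=\cos(2\pi\tau/p)$. In Fig. 2, each user guesses a position for itself and a whole dataset.

> **Randomizer**, on input $x\in\mathcal X$:
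> 1. Draw a uniform label $(i,d)\in[n]\times J$.
> 2. If $d_i\ne x$, set $c=0$. Otherwise set $c=f(d)$ if $i=1$, and $c=1$ if $i\ne1$.
> 3. For each $\varphi\in U$, draw $v_\varphi\in\mathbb Z_p$ uniformly if $\varphi(d)=i$, and set $v_\varphi=0$ otherwise.
> 4. Draw $\tau\in\mathbb Z_p$ with probability $(1+c\,\psi(\tau-Q(v)))/p$. Send $(v,\tau)$.

Fig. 2: One repetition of the encoding of $f$.

Let $(g,\tau)$ be the sum of the messages. The labels and the vectors $v^1,\dots,v^n$ do not depend on the data, so neither does the law $\nu$ of $g$. The law in step 4 has Fourier frequencies $0$ and $\pm1$ only. Hence, given the labels and vectors, the summed coordinate takes the value $\tau$ with probability
$$\frac1p\Big(1+2^{1-n}c_1\cdots c_n\,\psi\big(\tau-\textstyle\sum_kQ(v^k)\big)\Big). \tag{8}$$
Say that the label $(i,d)$ *occupies* $\varphi$ if $\varphi(d)=i$. Call the $n$ labels *aligned* if they share one $d$ and have distinct $i$.

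*Aligned labels.* Each $\varphi$ is occupied exactly once. So $g$ is uniform and $\sum_kQ(v^k)=Q(g)$. For each of the $n!$ assignments of positions, exactly one $d$ makes $c_1\cdots c_n$ nonzero. That $d$ is a permutation of the dataset $x$, so the product equals $f(x)$.

*Other labels.* Two users have equal labels or different $d$. So some $\varphi$ is occupied by $m\ge2$ users. Given the labels and $g$, the coordinates $\varphi$ are independent, and these $m$ entries form a uniform point $y$ of a coset of $H=\{h\in\mathbb Z_p^m:\sum_k h_k=0\}$. With $\omega=e^{2\pi\sqrt{-1}/p}$,
$$\big|\mathbb E_y\,\omega^{y\cdot y}\big|^2=\mathbb E_{h\in H}\,\omega^{h\cdot h}\,\mathbb E_y\,\omega^{2y\cdot h}=p^{1-m}.$$
Indeed, the inner mean vanishes unless $h$ is a constant vector, and then $h=0$ because $m<p$. So the $\psi$ term in (8) has conditional mean at most $p^{-1/2}$ in absolute value.

Put $c_*=2^{1-n}\,n!\,(n|J|)^{-n}$, which does not depend on $p$. The two cases give
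$$p\,P_x(g,\tau)=\nu(g)+c_*f(x)\,p^{-|U|}\,\psi(\tau-Q(g))+\mathrm{err},\qquad|\mathrm{err}|\le p^{-1/2}\nu(g). \tag{9}$$
The aligned labels alone give $\nu(g)\ge2c_*p^{-|U|}$. So the first two terms of (9) sum to at least $\nu(g)/2$. If $f(x)=f(x')$, it follows that
$$P_x\le\frac{1+2p^{-1/2}}{1-2p^{-1/2}}\,P_{x'}. \tag{10}$$

By (9), the statistic $\psi(\tau-Q(g))$ has mean within $p^{-1/2}$ of $c_*f(x)/2$. Run $r=\lceil32c_*^{-2}\ln(1/\xi)\rceil$ independent repetitions and output the sign of the average statistic. If $p^{-1/2}\le c_*/4$, Hoeffding's inequality bounds the error probability by $\xi$. Since $r$ does not depend on $p$, we can also take $p$ so large that the $r$-th power of the factor in (10) is at most $e^\eta$. ∎

### D. Simulating the Curator

*Proof of Theorem 1(b).* By Lemma 2 and Theorem 3, $W$ encodes the sum in $\mathbb Z_p$, and hence in any power of $\mathbb Z_p$, with arbitrarily small parameters. Apply Lemma 1 with $\rho$ the randomizer from Theorem 4. It follows that $W$ encodes every finite symmetric function with arbitrarily small parameters.

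Mix $M$ with the uniform distribution on $\mathcal O$, giving the latter weight $\xi/4$. All probabilities become positive and, since $\varepsilon>0$, all privacy inequalities become strict. There are finitely many of them, so they survive a fine enough rounding. We obtain a symmetric mechanism $M'$ within distance $\xi/2$ of $M$. It is $\varepsilon'$-DP for some $\varepsilon'<\varepsilon$, and its probabilities are multiples of $1/D$ for some integer $D$.

Write $M'(x)=\Phi(x,r)$, with $r$ uniform in $\mathbb Z_D$ and $\Phi$ symmetric in $x$. The function
$$f\big((x_1,r_1),\dots,(x_n,r_n)\big)=\Phi\big(x,\textstyle\sum_ir_i\big)$$
is symmetric. Each user draws a uniform $r_i$, and the users run an $(\varepsilon-\varepsilon',\xi/2)$-encoding of $f$. By Lemma 1, the view is $\varepsilon$-DP and the output is within distance $\xi$ of $M(x)$. ∎

## VI. PRACTICALITY AND ACCURACY ANALYSIS

### A. Minimal Number of Honest Users

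Let $\mathcal Y$ be a subset of an abelian group, and let $W$ be the sum. Colluding users can subtract their own messages. Following [11], we therefore call a protocol *$h$-robustly $\varepsilon$-DP* if the summed messages of any $h$ or more users are $\varepsilon$-DP in the data of those users.

Let $m(\mathcal Y)$ be the least $m$ for which $ma=b_1+\dots+b_m$ has a solution in $\mathcal Y$ with $b_1\ne a$, or $\infty$ if there is none. For instance, $m(\{0,1,2\})=2$ and $m(\{-2,-1,1,2\})=3$.

**Theorem 5.** Let $1\le h\le n$.

(a) If $h<m(\mathcal Y)$, every $h$-robustly $\varepsilon$-DP $W$-protocol has an $\varepsilon$-LDP randomizer.

(b) Let $h\ge m(\mathcal Y)$ and $\eta,\xi\in(0,1)$. Every $h$-robustly $\varepsilon$-DP protocol that uses the sum in a finite abelian group can be simulated, within total variation distance $\xi$, by an $h$-robustly $(\varepsilon+\eta)$-DP $W$-protocol. Accuracy refers to the execution in which all users follow the protocol.

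*Proof.* Part (a) is trivial for $h=1$. Otherwise it is Theorem 1(a) for the sum of $h$ messages.

For (b), put $m=m(\mathcal Y)\ge2$ and apply Lemma 2 with the tuple $(b_1,\dots,b_m,a,\dots,a)$. Its first $k$ entries sum to $ka$ for every $m\le k\le n$. So the proof of the cover property applies to the sum of $k$ users, for each such $k$. Let $C$ be the largest of the resulting constants.

Lemma 3 and the security part of Theorem 3 use the cover property but not detection. Their bounds remain valid, with the same parameters, for $k$ users with $2\le k\le n$. So the summed messages of any $k\ge h$ users have laws within a factor $e^\eta$ on inputs with the same sum. A finite abelian group is a product of cyclic groups, which we encode in parallel. Lemma 1, applied to the $k$ users, gives privacy. ∎

For finite $\mathcal Y\subset\mathbb Z^d$, we have $m(\mathcal Y)=\infty$ exactly when every point of $\mathcal Y$ is a vertex of its convex hull. In that case even different randomizers $R_1,\dots,R_n$ give no amplification. Given a word $w$, choose a linear functional that is injective on words and is maximized at $w$. For $j\ne i$, let $w_j$ maximize it on the support of $R_j(x_j)$. The view $w+\sum_{j\ne i}w_j$ arises from this tuple only. Its probability is thus a fixed positive multiple of $\mathbb P[R_i(x_i)=w]$, so $R_i$ is $\varepsilon$-LDP.

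### B. Accuracy

If $W$ reveals unanimity, all lower bounds for the local model apply. For constant $\varepsilon$, counting has error $\Omega(\sqrt n)$ [12], [13], and learning parities needs exponentially many users [2]. If $W$ hides unanimity, the central learner of [2] can be run, so the model is not limited to statistical queries.

Counting needs only Theorem 3. Let $\varepsilon\le1$ and $q=3n$. As in [9], each user adds a share of noise to its bit, such that any $h$ shares sum to a discrete Laplace variable of scale $2/\varepsilon$. The total noise has variance $O(n/(h\varepsilon^2))$. The analyzer takes the representative of the sum in $[-n,2n)$ and clips it to $[0,n]$, so its error is at most the absolute value of the noise. Encoding the sum with $\eta=\varepsilon/2$ and $\xi=n^{-2}$ gives pure $\varepsilon$-DP and mean squared error $O(n/(h\varepsilon^2))$. This holds with $h=n$ for every $W$ that hides unanimity, and $h$-robustly in the setting of Theorem 5(b).

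### C. Efficiency

The switch of Lemma 2 can have length exponential in $n$, and the encoding of Theorem 4 is doubly exponential. Natural intermediaries have much smaller switches, listed in Table II.

TABLE II: Small switches. A set denotes the uniform distribution on it.

| Intermediary | $\alpha$ | $\beta$ | Event $E$ | Cover |
|---|---|---|---|---|
| OR | $1$ | $0$ | output is $1$ | $L_n=L_1$ |
| Sum over $\{0,1,2\}$, equivalently the two-bit shuffler | $1$ | $\{0,2\}$ | sum is odd | $L_n\le2L_{n-2}$ |
| Sum over $\{-2,-1,1,2\}$, $n\ge3$ | $-1$ | $\{-2,1\}$ | sum $\not\equiv n \pmod 3$ | $L_n\le\frac83L_{n-3}$ |
| Majority, odd $n\ge3$ | $(01)^r$ | $\{00,11\}^r$ | the two outputs of some pair differ | $L_n=L_{n-1}$ |

The first three rows have $\kappa=0$. In the last row, a pair detects the user who is on when the other users split evenly. This has probability at least $1/n$, so $r=\lceil n\ln(1/\kappa)\rceil$ suffices. For all these intermediaries, the counting protocol makes $\mathrm{poly}(n,\log(1/\varepsilon))$ calls.

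## VII. RELATED WORK

Balcer and Cheu [7] proved that single-message shuffling does not amplify pure DP, and Wei et al. [6] gave an aggregator that does. Ghazi et al. [14] obtained the first pure shuffle protocol for sums with error independent of $n$. Cheu and Yan [15] reached error $O(1/\varepsilon)$ through a relaxed notion of secure aggregator, and Ghazi, Kumar and Manurangsi [16] reduced the communication. Two ideas in Section V-B come from this line of work: measuring the security of a sum multiplicatively, and mixing in a rare mode that ignores the input. Those protocols concern the multi-message shuffler and tasks built from sums. We do not improve their communication.

Ishai et al. [8] reduced secure summation to shuffling, and Balle et al. [9] sharpened the analysis. Halevi et al. [17] introduced additive randomized encodings. Bitansky et al. [10] constructed them for all functions with statistical security, and so realized central mechanisms in the shuffle model. Their theorem is the closest predecessor of Theorem 4. Statistical security by itself yields only approximate DP.

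Other intermediaries have been studied for summation. Hayashi [18] gave achievable rates for secure modular sums over multiple access channels, and Ghazi et al. [19] treated imperfect shufflers. Both allow a small additive leakage. Classifying primitives by a combinatorial test for completeness goes back to Kilian [20] in interactive two-party computation; see also [21].

## VIII. CONCLUSION AND FUTURE WORK

In one round with a common randomizer and no collusion, a deterministic symmetric intermediary either gives no pure amplification or can replace the trusted curator on all finite symmetric mechanisms. The first case occurs exactly when it reveals unanimity.

We have not classified intermediaries that add their own noise, or protocols with different randomizers for different users. The criterion must change in the latter setting. Take $n=2$ and $\mathcal Y=\{0,1,2,3\}$, and let $W$ output the multiset of messages, except that it identifies $\{0,2\}$ with $\{1,3\}$ and $\{0,3\}$ with $\{1,2\}$. This $W$ reveals unanimity, yet users with alphabets $\{0,1\}$ and $\{2,3\}$ obtain a perfect sum modulo $2$. It also remains to determine which central mechanisms can be simulated with polynomially many calls.
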